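# Deconvolution with unknown noise can be identifiable without being possible: a sharp tail threshold for consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** A centered multivariate signal is observed with additive noise made of two independent blocks whose distributions are unknown. Gassiat, Le Corff and Lehéricy showed that this model is identifiable when the signal satisfies a dependency assumption and its log-Laplace transform grows at most like $r^\rho$ with $\rho<2$. Under the same dependency assumption, we determine how far the tail condition can be relaxed. Let the log-Laplace transform be bounded by an unknown multiple of $1+w(r)$, where $w(r)/r$ is nondecreasing and $w(r)/r^2$ is nonincreasing. The model is identifiable if and only if $w(r)=o(r^2)$. However, the signal distribution has a consistent estimator if and only if $\int_1^\infty w(r)r^{-3}\,dr<\infty$. The impossibility already holds for the variance of one coordinate, even if the noise density is known up to an arbitrarily small relative error. When the integral converges, one estimator, which penalizes the complex zeros of the characteristic function, is strongly consistent for every such noise. It needs no tail constant, no moment of the noise and no prescribed closed set of admissible signals.

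## 1 Introduction

In a deconvolution problem, one observes independent copies $\mathbf Y_1,\dots,\mathbf Y_n$ of the sum of a signal and an independent noise, and looks for the distribution of the signal. The classical theory takes the noise distribution as given, see [Devroye, 1989], [Fan, 1991] and [Meister, 2009]. This information can be dispensed with for vectors that split into two blocks,
$$
\mathbf Y=\begin{pmatrix}X^{(1)}\\X^{(2)}\end{pmatrix}+\begin{pmatrix}\varepsilon^{(1)}\\ \varepsilon^{(2)}\end{pmatrix}=\mathbf X+\boldsymbol\varepsilon\in\mathbb R^{d_1}\times\mathbb R^{d_2}, \tag{1}
$$
with $\varepsilon^{(1)}$ independent of $\varepsilon^{(2)}$. After work on hidden Markov models by [Gassiat and Rousseau, 2016] and [Gassiat et al., 2020], model (1) was shown in [Gassiat et al., 2022] to be identifiable up to translation under two conditions on the signal. One is a dependency assumption, called H2 below. The other is that $\log\mathbb E[e^{\lambda^\top\mathbf X}]$ grows at most like $\|\lambda\|^\rho$ for some $\rho<2$. For a related model with identically distributed blocks, [Hälvä et al., 2021] allow $\rho<3$ by excluding Gaussian components.

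The estimator of [Gassiat et al., 2022] needs more than these two conditions. It takes as input a bound on the tail constants and a closed set $\mathcal H$ of functions satisfying H2, which must contain the true characteristic function. Its analysis also requires a second moment of the noise. The same holds in the later work [Capitao-Miniconi et al., 2023]. For repeated measurements the model itself supplies $\mathcal H$ [Capitao-Miniconi et al., 2024]. In general there is no natural choice, because H2 is not preserved under limits, and the construction of $\mathcal H$ is left open in [Gassiat et al., 2022]. That paper has an erratum [Gassiat et al., 2025]. Our comparisons refer to its arXiv version, and our proofs use none of its results.

This paper asks whether the conditions that identify the signal are enough to estimate it. We show that the two properties have different thresholds, and we locate both. As an illustration, consider the centered signals that satisfy H2 and
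$$
\mathbb P(\|\mathbf X\|>x)\leqslant A\exp\big(-c\,x^2\log^\gamma(e+x)\big),\qquad x\geqslant0, \tag{2}
$$
for some unknown $A,c>0$. With arbitrary independent noise blocks, our results give the following picture.

| Exponent in (2) | Identifiable | A consistent estimator exists |
|---|---|---|
| $\gamma=0$ | no | no |
| $0<\gamma\leqslant1$ | yes | **no** |
| $\gamma>1$ | yes | yes |

The main result is the lower bound in the middle row. It is stronger than a minimax bound: every estimator fails at some fixed pair of signal and noise distributions. The last row contains all the classes of [Gassiat et al., 2022], and it is attained without $\mathcal H$. We also show that in these classes the signal density can be estimated without $\mathcal H$ when a Sobolev bound is known, but not when the density is only known to be smooth.

Several earlier ideas are used. The contrast function and the comparison of complex zeros come from [Gassiat et al., 2022]. The link between consistency and Baire category goes back to [Le Cam and Schwartz, 1960], see also [Dembo and Peres, 1994]. Trading a nearly Gaussian component between signal and noise underlies the lower bounds of [Matias, 2002] and [Butucea and Matias, 2005], where it causes slow rates. A minimal explanation of the data is selected in [Delaigle and Hall, 2016], with the variance as criterion. Controlling entire functions by sums over their zeros is classical [Lindwart and Pólya, 1914], and our construction uses fast decreasing polynomials in the sense of [Ivanov and Totik, 1990].

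Section 2 sets up the model and settles identifiability. Section 3 gives the estimator, Section 4 gives the lower bounds, and Section 5 lists open questions. The longer proofs are in the appendices.

## 2 Identifiability results

Let $d_1,d_2\geqslant1$ and $d=d_1+d_2$. We always work under the following assumption.

**H1** In (1), the variables $\mathbf X$, $\varepsilon^{(1)}$ and $\varepsilon^{(2)}$ are mutually independent, and $\mathbb E[\mathbf X]=0$.

The centering only fixes the translation. Let $\mathcal Q$ be the set of all product distributions $Q^{(1)}\otimes Q^{(2)}$ on $\mathbb R^{d_1}\times\mathbb R^{d_2}$. If the signal has distribution $R$ and the noise has distribution $Q$, then $\mathbf Y$ has distribution $R*Q$, and $\mathbb P_{R,Q}$ denotes the law of the sample. The characteristic function of $R$ is $\Phi_R$. The tails of $R$ are measured by
$$
\Lambda_R(r)=\sup_{\|\lambda\|\leqslant r}\log\int e^{\lambda^\top x}R(dx),\qquad r\geqslant0.
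$$
If $\Lambda_R$ is finite, then $\Phi_R$ is entire and $\log|\Phi_R(z)|\leqslant\Lambda_R(\|z\|)$. We write $z=(z',z'')\in\mathbb C^{d_1}\times\mathbb C^{d_2}$ for the two blocks and keep subscripts for coordinates. The dependency assumption of [Gassiat et al., 2022] is the following.

**H2** None of the functions $\Phi_R(z',\cdot)$, $z'\in\mathbb C^{d_1}$, and $\Phi_R(\cdot,z'')$, $z''\in\mathbb C^{d_2}$, vanishes identically.

A *weight* is a function $w:(0,\infty)\to(0,\infty)$ such that $w(r)/r$ is nondecreasing and $w(r)/r^2$ is nonincreasing. We set $w(0)=0$. For $B>0$, define
$$
\begin{aligned}
\mathcal K_w(B)&=\{R\text{ centered}:\ \Lambda_R(r)\leqslant B(1+w(r))\text{ for all }r\geqslant0\},\\
\mathcal S_w(B)&=\{R\in\mathcal K_w(B):\ R\text{ satisfies H2}\},\qquad \mathcal S_w=\bigcup_{B>0}\mathcal S_w(B).
\end{aligned}
$$
The classes of [Gassiat et al., 2022] correspond to $w(r)=r^\rho$ with $1\leqslant\rho<2$. Condition (2) corresponds to $w(r)=r^2/\log^\gamma(e^{1+\gamma}+r)$, by Chernoff's bound in one direction and by integrating the tail in the other.

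**Proposition 1.** *Let $w$ be a weight. If $w(r)=o(r^2)$ as $r\to\infty$, then $(R,Q)\mapsto R*Q$ is injective on $\mathcal S_w\times\mathcal Q$. Otherwise, for every $B>0$, $R*Q$ does not determine $R$ on $\mathcal S_w(B)\times\mathcal Q$.*

This is a small extension of the identifiability theorem of [Gassiat et al., 2022]. It is proved in Appendix A.

## 3 Upper bounds

Weak convergence is metrized by
$$
d_{\rm BL}(R,\widetilde R)=\sup\Big\{\Big|\int g\,dR-\int g\,d\widetilde R\Big|:\ |g|\leqslant1,\ g\text{ is 1-Lipschitz}\Big\}.
$$
An estimator $\widehat R_n$ is *consistent* at $(R,Q)$ if $d_{\rm BL}(\widehat R_n,R)\to0$ in $\mathbb P_{R,Q}$-probability. It is consistent on a model if it is consistent at each point of the model.

### 3.1 Estimation procedure

Let $\phi_n(t)=n^{-1}\sum_{\ell=1}^n e^{it^\top\mathbf Y_\ell}$. The contrast of [Gassiat et al., 2022] is
$$
M_n(R)=\int_{[-1,1]^d}\big|\Phi_R(t)\phi_n(t',0)\phi_n(0,t'')-\phi_n(t)\Phi_R(t',0)\Phi_R(0,t'')\big|^2dt. \tag{3}
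$$
Its limit vanishes at the true signal, but also at the true signal convolved with any element of $\mathcal Q$. The role of $\mathcal H$ was to exclude such solutions. We use instead the fact that every entire solution is a multiple of the true characteristic function, which therefore has the fewest zeros.

For an entire function $F$ on $\mathbb C$ with $F(0)=1$ and for $\sigma\in\{2,3\}$, put
$$
Z_\sigma(F)=\sum_{\zeta:\,F(\zeta)=0}|\zeta|^{-\sigma}.
$$
Zeros are always counted with multiplicity. Fix a dense sequence $(v_j)_{j\geqslant1}$ in the unit sphere of $\mathbb R^d$ that starts with the canonical basis $e_1,\dots,e_d$, and define
$$
F_{R,j}(\zeta)=\Phi_R(\zeta v_j),\qquad J_\sigma(R)=\sum_{j\geqslant1}2^{-j}Z_\sigma(F_{R,j}).
$$
Let $\mathcal D$ be the countable set of centered, finitely supported distributions with rational atoms and rational masses. The estimator $\widehat R_n$ is the first element of $\mathcal D$, in a fixed enumeration, such that
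$$
\sqrt n\,M_n(\widehat R_n)+J_2(\widehat R_n)<\inf_{R\in\mathcal D}\big\{\sqrt n\,M_n(R)+J_2(R)\big\}+\frac1n. \tag{4}
$$
The penalty is finite on $\mathcal D$ by Lemma 14. The candidates are not required to satisfy H2.

### 3.2 Consistency

**Theorem 2.** *Let $R^\star$ be centered, satisfy H2, and satisfy*
$$
\int_1^\infty\frac{\Lambda_{R^\star}(r)}{r^3}\,dr<\infty. \tag{5}
$$
*Then, for every $Q^\star\in\mathcal Q$, $\mathbb P_{R^\star,Q^\star}$-almost surely, $\widehat R_n$ converges weakly to $R^\star$ and all its moments converge to those of $R^\star$.*

**Corollary 3.** *Given $\beta,c_\beta>0$, there is an estimator $\widehat f_n$ with the following property. If $R^\star$ is as in Theorem 2 and has a density $f^\star$ with $\int|\Phi_{R^\star}(t)|^2(1+\|t\|^2)^\beta dt\leqslant c_\beta$, then $\|\widehat f_n-f^\star\|_{\mathbf L^2(\mathbb R^d)}\to0$ almost surely, for every $Q^\star\in\mathcal Q$.*

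Condition (5) is not needed when the tail constant is known.

**Proposition 4.** *Let $w$ be a weight with $w(r)=o(r^2)$ and let $B>0$. There is an estimator, depending on $w$ and $B$, that is consistent on $\mathcal S_w(B)\times\mathcal Q$.*

These three results are proved in Appendix B.

**Comments on the penalty.** A sequence of characteristic functions can acquire a Gaussian factor in the limit by sending zeros to infinity. The sum $Z_2$ charges for these escaping zeros, so a single penalty rules out both superfluous zeros and superfluous Gaussian factors. Condition (5) makes this penalty finite at the truth. The next section shows that the condition reflects a limit of the problem itself.

## 4 Lower bounds

### 4.1 Identifiable models with no consistent estimator

Let $q_0$ be the convolution of the Laplace density $e^{-|x|}/2$ with the standard Gaussian density, and let $Q_0$ have density $\prod_{j=1}^dq_0(x_j)$. For $\eta\in(0,1)$, let $\mathcal Q_\eta\subset\mathcal Q$ be the set of distributions with density $q(x_1)\prod_{j=2}^dq_0(x_j)$, where $q$ is an even probability density and
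$$
(1-\eta)q_0\leqslant q\leqslant(1+\eta)q_0.
$$
The set $\mathcal K_w(B)$ carries the metric $d_{\rm BL}$, for which it is compact by Lemma 11.

**Theorem 5.** *Let $w$ be a weight with $\int_1^\infty w(r)r^{-3}dr=\infty$, let $B>0$ and let $\eta\in(0,1)$. There is $\delta>0$ with the following property. Let $T_n$ be any estimator that is consistent whenever the signal is centered, compactly supported and satisfies H2, and the noise is in $\mathcal Q_\eta$. Then $\mathcal K_w(B)$ has a dense $G_\delta$ subset, contained in $\mathcal S_w(B)$, whose elements $R$ all satisfy*
$$
\limsup_{n\to\infty}\ \mathbb P_{R,Q_0}\big(d_{\rm BL}(T_n,R)>\delta\big)=1.
$$
*The same statement holds for real-valued estimators of $\operatorname{Var}_R(X_1)$, with the absolute error in place of $d_{\rm BL}$.*

Together with Proposition 1, Theorem 2 and Proposition 4, this gives both thresholds.

**Corollary 6.** *Let $w$ be a weight and let $B>0$.*

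1. *The model $\mathcal S_w\times\mathcal Q$ is identifiable if and only if $w(r)=o(r^2)$.*
2. *A consistent estimator exists on $\mathcal S_w(B)\times\mathcal Q$ if and only if $w(r)=o(r^2)$.*
3. *A consistent estimator exists on $\mathcal S_w\times\mathcal Q$ if and only if $\int_1^\infty w(r)r^{-3}dr<\infty$.*

Between the two thresholds, the signal can thus be estimated for each known value of $B$, but no method can adapt to $B$. Every model containing $\mathcal S_w\times\mathcal Q_\eta$ inherits the impossibility, whatever assumptions make it identifiable. Smoothness does not help either. Remark 17 shows that the impossibility persists for $C^\infty$ densities with known bounds on all their Sobolev norms.

The proof of Theorem 5 starts from a form of the classical category argument.

**Lemma 7.** *Let $\Theta$ be a complete metric space, let $\theta\mapsto P_\theta$ be continuous in total variation, and let $\tau$ be a continuous map from $\Theta$ to a separable metric space $(E,\ell)$. Let $T_n$ be an $E$-valued statistic of $n$ independent draws from $P_\theta$. Assume that, for a dense set of $\theta$, $T_n$ converges in probability to a point at distance at least $2\delta>0$ from $\tau(\theta)$. Then $\limsup_n\mathbb P_\theta(\ell(T_n,\tau(\theta))>\delta)=1$ on a dense $G_\delta$ subset of $\Theta$.*

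*Proof.* Put $m_n(\theta)=\mathbb E_\theta[\min\{1,\ell(T_n,\tau(\theta))/(2\delta)\}]$. This function is continuous, since
$$
|m_n(\theta)-m_n(\tilde\theta)|\leqslant n\|P_\theta-P_{\tilde\theta}\|_{\rm TV}+\ell(\tau(\theta),\tau(\tilde\theta))/(2\delta).
$$
It tends to $1$ on a dense set, so the open sets $\bigcup_{n\geqslant k}\{m_n>1-1/k\}$ are dense. By Baire's theorem, $\limsup_n m_n=1$ on a dense $G_\delta$. Finally, $m_n(\theta)\leqslant1-\frac12\mathbb P_\theta(\ell(T_n,\tau(\theta))\leqslant\delta)$. ∎

The dense set is supplied by the next result.

**Proposition 8.** *Let $w,B,\eta$ be as in Theorem 5. There are $\delta>0$ and a dense set of $R\in\mathcal K_w(B)$ for which one can find $\widetilde Q\in\mathcal Q_\eta$ and a centered, compactly supported $\widetilde R$ satisfying H2, such that*
$$
R*Q_0=\widetilde R*\widetilde Q,\qquad d_{\rm BL}(R,\widetilde R)\geqslant2\delta,\qquad \operatorname{Var}_{\widetilde R}(X_1)-\operatorname{Var}_R(X_1)\geqslant2\delta.
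$$

This is compatible with identifiability, because the signals $R$ that we construct violate H2. On their data, a consistent estimator must converge to $\widetilde R$. Lemma 7 then transfers the error to signals that do satisfy H2.

The core of the construction is one-dimensional. When the integral diverges, the Laplace transform of an almost degenerate variable $V$ can be a polynomial multiple of that of a variable $U$ whose variance is not small.

**Lemma 9.** *There is a numerical constant $C_1\geqslant1$ such that the following holds. Let $w$ be a weight with $\int_1^\infty w(r)r^{-3}dr=\infty$, and let $s,\alpha>0$. There are bounded symmetric real random variables $U,V$ and a real polynomial $p(u)=\sum_mp_mu^{2m}$ such that*

- (a) $\mathbb E[e^{uV}]=p(u)\,\mathbb E[e^{uU}]$ *for all $u\in\mathbb C$;*
- (b) $\log\mathbb E[e^{rV}]\leqslant\alpha(1+w(r))$ *for all $r\geqslant0$;*
- (c) $\operatorname{Var}(V)\leqslant\alpha$ *and* $\operatorname{Var}(U)\geqslant s$;
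- (d) $|p_m|\leqslant(C_1s)^m/m!$ *for all $m$.*

By (b), $V$ can be added to a signal at almost no cost in the tail constant. By (d), the factor $p$ can be moved from the signal to the noise while barely changing the noise density. This move replaces $V$ by $U$ in the signal. Lemma 9 is proved in Appendix C. Proposition 8 and Theorem 5 are proved in Appendix D.

### 4.2 Density estimation without a known smoothness bound

Lemma 7 also shows that the known bound in Corollary 3 cannot simply be dropped, even for bounded signals. Let $\mathcal F$ be the set of even $C^\infty$ probability densities on $\mathbb R^d$ supported in $[-1,1]^d$. Fix a density $\psi\in\mathcal F$ with independent coordinates. Let $\Psi_h$ be the distribution with density $h^{-d}\psi(\cdot/h)$, and let $\Psi_0$ be the Dirac mass at $0$.

**Proposition 10.** *Let $Q\in\mathcal Q$ and $h_0>0$. No estimator converges in probability in $\mathbf L^1([-1,1]^d)$ to the signal density for all densities in $\mathcal F$ satisfying H2 and all noise distributions $Q*\Psi_h$, $0\leqslant h\leqslant h_0$. In particular, none does so in $\mathbf L^2(\mathbb R^d)$.*

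The proof is in Appendix E.

## 5 Conclusion and future works

Under H2, identifiability extends to every weight that is $o(r^2)$, while consistent estimation stops where $\int_1^\infty w(r)r^{-3}dr$ diverges. When this integral converges, H2 is enough and no closed set of signals has to be specified.

Theorem 2 gives no rate, and we do not claim that (4) can be solved efficiently. It would be useful to know whether a computable version of the penalty keeps its consistency. The lower bound uses the exponential tails of $q_0$ to keep the perturbed noise density positive, and we do not know whether $Q_0$ may be taken Gaussian. Another question is whether the gap between the two thresholds occurs in structured submodels, such as noisy independent component analysis with an unknown number of sources.

## A Technical results and proof of Proposition 1

**Lemma 11.** *Let $\Lambda$ be a finite function, and let $\mathcal K$ be the set of centered distributions with $\Lambda_R\leqslant\Lambda$. Then $\mathcal K$ is weakly compact. On $\mathcal K$, weak convergence implies convergence of all moments and locally uniform convergence of the characteristic functions on $\mathbb C^d$. The elements of $\mathcal K$ that satisfy H2 form a $G_\delta$ set.*

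*Proof.* On $\mathcal K$ we have $\int e^{r\|x\|}R(dx)\leqslant2d\,e^{\Lambda(r\sqrt d)}$ for all $r$. This gives tightness, and uniform integrability of all polynomials and exponentials. The first two claims follow, with Montel's theorem for the locally uniform convergence.

Consequently, for each $k$, the set of $R\in\mathcal K$ such that $\Phi_R(z',\cdot)\equiv0$ for some $\|z'\|\leqslant k$ is closed. The same holds for the other block, and H2 fails exactly on the union of these sets. ∎

**Lemma 12.** *Let $\Phi$ and $\widetilde\Phi$ be entire on $\mathbb C^d$ and equal to $1$ at $0$, and let $\Phi$ satisfy H2. If*
$$
\widetilde\Phi(z)\,\Phi(z',0)\,\Phi(0,z'')=\Phi(z)\,\widetilde\Phi(z',0)\,\widetilde\Phi(0,z'') \tag{6}
$$
*in a neighborhood of $0$ in $\mathbb R^d$, then $\widetilde\Phi/\Phi$ is entire.*

*Proof.* By analytic continuation, (6) holds on $\mathbb C^d$. Fix $z_0'$. The entire functions $\Phi(z_0',\cdot)$ and $\widetilde\Phi(0,\cdot)$ are not identically zero, so both are nonzero at some $z_0''$. For $z'$ near $z_0'$,
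$$
\widetilde\Phi(z',0)=\Phi(z',0)\,\frac{\widetilde\Phi(z',z_0'')\,\Phi(0,z_0'')}{\Phi(z',z_0'')\,\widetilde\Phi(0,z_0'')},
$$
and the fraction is holomorphic. Hence $a=\widetilde\Phi(\cdot,0)/\Phi(\cdot,0)$ is entire. Likewise $b=\widetilde\Phi(0,\cdot)/\Phi(0,\cdot)$ is entire, and (6) gives $\widetilde\Phi(z)=\Phi(z)a(z')b(z'')$. ∎

For $F$ entire on $\mathbb C$ with $F(0)=1$, let $N_F(r)=\sum_{F(\zeta)=0}\log^+(r/|\zeta|)$. Jensen's formula and termwise integration give
$$
N_F(r)=\frac1{2\pi}\int_0^{2\pi}\log|F(re^{it})|\,dt,\qquad Z_\sigma(F)=\sigma^2\int_0^\infty\frac{N_F(r)}{r^{\sigma+1}}\,dr. \tag{7}
$$
Call $F$ *subquadratic* if $\log\max_{|z|\leqslant r}|F(z)|=o(r^2)$. The next lemma collects standard facts, see [Levin, 1996]. We include the short proofs.

**Lemma 13.** *Let all the functions below be entire on $\mathbb C$, with value $1$ and derivative $0$ at the origin.*

- (a) *Two subquadratic functions with the same zeros are equal.*
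- (b) *If $F$ is subquadratic and $Z_2(F)<\infty$, then*
$$\log|F(z)|\leqslant\sum_{F(\zeta)=0}\min\Big\{\frac{|z|^2}{2|\zeta|^2},\frac{2|z|}{|\zeta|}\Big\}.$$
- (c) *If $F_n\to F$ locally uniformly, then $N_{F_n}\to N_F$ pointwise and $Z_\sigma(F)\leqslant\liminf_nZ_\sigma(F_n)$.*
- (d) *If $F_n\to F$ locally uniformly, each $F_n$ is subquadratic and $Z_2(F_n)\to Z_2(F)<\infty$, then $F$ is subquadratic.*

*Proof.* (a) Write $F=Ge^h$ with $h(z)=\sum_{m\geqslant2}h_mz^m$ entire. By (7), the mean of $\log|F|$ on $|z|=r$ is nonnegative. The mean of $|\log|F||$ is therefore at most twice that of $\log^+|F|$, which is $o(r^2)$. The same holds for $G$, so the mean of $|\operatorname{Re}h|$ is $o(r^2)$. Since $h_mr^m=\pi^{-1}\int_0^{2\pi}\operatorname{Re}h(re^{it})\,e^{-imt}dt$, all the $h_m$ vanish.

(b) We have $\log|(1-u)e^u|\leqslant\min\{|u|^2/2,\,2|u|\}$, where the first bound follows from $|1-u|^2\leqslant\exp(|u|^2-2\operatorname{Re}u)$. So the convergent product $G(z)=\prod_\zeta(1-z/\zeta)e^{z/\zeta}$ satisfies the stated inequality. By dominated convergence $G$ is subquadratic, and $F=G$ by (a).

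(c) Use Hurwitz's theorem, then (7) and Fatou's lemma.

(d) Take $T>0$ different from the moduli of the zeros of $F$. For large $n$, (b) gives
$$
\log|F_n(z)|\leqslant2|z|\sum_{|\zeta|<T}|\zeta|^{-1}+\frac{|z|^2}2\sum_{|\zeta|\geqslant T}|\zeta|^{-2},
$$
with sums over the zeros of $F_n$. By Hurwitz's theorem and the convergence of $Z_2(F_n)$, both sums converge to the corresponding sums for $F$. Thus $F$ satisfies the same inequality, and its last sum tends to $0$ as $T\to\infty$. ∎

**Lemma 14.** *Let $R$ be centered, with $\Lambda_R$ finite.*

- (a) *$R$ is a weak limit of centered, finitely supported distributions $R_k$ with $\Lambda_{R_k}\leqslant\Lambda_R$.*
- (b) *$R$ is a weak limit of distributions $R_k\in\mathcal D$ with $\Lambda_{R_k}(r)\leqslant\Lambda_R(r)+1+r$. If $\int_1^\infty\Lambda_R(r)r^{-\sigma-1}dr<\infty$, then $J_\sigma(R_k)\to J_\sigma(R)<\infty$.*

*Proof.* (a) Take conditional expectations of $\mathbf X\sim R$ along an increasing sequence of finite $\sigma$-fields that generates $\sigma(\mathbf X)$. They converge in $\mathbf L^1$, and Jensen's inequality gives the bound.

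(b) In each distribution from (a), move the atoms and the masses to nearby rational values, then recenter. This can be done so that the atoms move by at most $1/k$ and the masses change by factors in $[e^{-1/k},e^{1/k}]$. The first claim follows.

Put $\Lambda(r)=\Lambda_R(r)+1+r$. Each $F=F_{R_k,j}$ satisfies $|F(z)-1|\leqslant(1+e^{\Lambda(1)})|z|$ on the unit disc, by Schwarz's lemma. It therefore has no zero of modulus less than $r_0=(1+e^{\Lambda(1)})^{-1}$, and $N_F(r)\leqslant\Lambda(r)\mathbf 1_{r\geqslant r_0}$. Conclude by (7), Lemma 13(c) and dominated convergence in $(j,r)$. ∎

**Proof of Proposition 1.** Let $w(r)=o(r^2)$ and $R*Q=\widetilde R*\widetilde Q$, and let $\phi$ be the characteristic function of this distribution. Near $0$, the noise cancels in $\phi(t)/(\phi(t',0)\phi(0,t''))$. Hence $\Phi_R$ and $\Phi_{\widetilde R}$ satisfy (6), and each divides the other by Lemma 12. For every $j$, the subquadratic functions $F_{R,j}$ and $F_{\widetilde R,j}$ thus have the same zeros, so they are equal by Lemma 13(a). As $(v_j)$ is dense, $R=\widetilde R$. Since $\Phi_R\neq0$ on a dense subset of $\mathbb R^d$, it follows that $Q=\widetilde Q$.

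If $w(r)$ is not $o(r^2)$, then $w(r)\geqslant cr^2$ for some $c>0$ and all $r$. Gaussian characteristic functions have no zeros, so $\mathcal N(0,aI)$ and $\mathcal N(0,2aI)$ belong to $\mathcal S_w(B)$ for small $a$. Using either one as the signal and the other as the noise gives the same observations. ∎

## B Proofs of Section 3

### B.1 Proof of Theorem 2

*Step 1: the criterion.* Let $\phi=\Phi_{R^\star}\Phi_{Q^\star}$, and define $M$ by replacing $\phi_n$ with $\phi$ in (3). Then $M(R^\star)=0$. Let $\Delta_n$ be the sum of the $\mathbf L^2([-1,1]^d)$ norms of the three functions $(\phi_n-\phi)(t)$, $(\phi_n-\phi)(t',0)$ and $(\phi_n-\phi)(0,t'')$. Characteristic functions are bounded by $1$ on $\mathbb R^d$, so
$$
\sup_R\big|M_n(R)^{1/2}-M(R)^{1/2}\big|\leqslant\Delta_n.
$$
Hoeffding's inequality gives $\sup_t\mathbb E|\phi_n(t)-\phi(t)|^8=O(n^{-4})$, and then $\mathbb E[\Delta_n^8]=O(n^{-4})$ by Jensen's inequality. Thus $\sum_n(n^{1/4}\Delta_n)^8$ has finite expectation, and $\sqrt n\,\Delta_n^2\to0$ almost surely. We work on this event.

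The contrast $M_n$ is weakly continuous. By Lemma 14(b), the infimum in (4) is therefore at most
$$
\sqrt n\,M_n(R^\star)+J_2(R^\star)\leqslant\sqrt n\,\Delta_n^2+J_2(R^\star),
$$
where $J_2(R^\star)<\infty$. It follows that
$$
\limsup_nJ_2(\widehat R_n)\leqslant J_2(R^\star),\qquad M(\widehat R_n)\to0. \tag{8}
$$

*Step 2: compactness.* For $R\in\mathcal D$, $j\leqslant d$ and $u\in\mathbb R$, Lemma 13(b) gives $\log\int e^{ux_j}R(dx)\leqslant2^{d-1}J_2(R)u^2$. By Hölder's inequality, $\Lambda_R(r)\leqslant d\,2^{d-1}J_2(R)r^2$. By (8), Lemma 11 therefore applies to the sequence $(\widehat R_n)$. It remains to show that the limit $R$ of any weakly convergent subsequence equals $R^\star$. Limits below are taken along this subsequence.

*Step 3: the zeros of the limit.* By (8), $M(R)=0$. Since $\Phi_{Q^\star}\neq0$ near $0$, identity (6) holds with $\Phi=\Phi_{R^\star}$ and $\widetilde\Phi=\Phi_R$. By Lemma 12, the zeros of $F_{R,j}$ include those of $F_{R^\star,j}$. With Lemma 13(c), this yields
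$$
Z_2(F_{R^\star,j})\leqslant Z_2(F_{R,j})\leqslant\liminf_nZ_2(F_{\widehat R_n,j})\qquad\text{for all }j. \tag{9}
$$
By (8), (9) and Fatou's lemma,
$$
\limsup_n2^{-j}Z_2(F_{\widehat R_n,j})\leqslant J_2(R^\star)-\sum_{k\neq j}2^{-k}Z_2(F_{R^\star,k})=2^{-j}Z_2(F_{R^\star,j}).
$$
Hence $Z_2(F_{\widehat R_n,j})\to Z_2(F_{R,j})=Z_2(F_{R^\star,j})<\infty$. In particular, $F_{R,j}$ and $F_{R^\star,j}$ have the same zeros.

*Step 4: identification.* By Lemma 13(d), $F_{R,j}$ is subquadratic. So is $F_{R^\star,j}$, because (5) gives
$$
\frac{\Lambda_{R^\star}(r)}{2r^2}\leqslant\int_r^\infty\frac{\Lambda_{R^\star}(u)}{u^3}\,du\to0.
$$
By Lemma 13(a), the two functions are equal for every $j$, and $R=R^\star$. ∎

### B.2 Proof of Corollary 3

Fix a $d_{\rm BL}$-dense sequence in the set of densities that satisfy the Sobolev bound. Let $\widehat f_n$ be the first term whose distance to $\widehat R_n$ is within $1/n$ of the infimum. Then $d_{\rm BL}(\widehat f_n,f^\star)\leqslant2d_{\rm BL}(\widehat R_n,R^\star)+1/n\to0$ almost surely. By Plancherel's theorem, for every $T>0$,
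$$
(2\pi)^d\|\widehat f_n-f^\star\|_{\mathbf L^2}^2\leqslant\int_{\|t\|\leqslant T}|\Phi_{\widehat f_n}(t)-\Phi_{R^\star}(t)|^2dt+\frac{4c_\beta}{(1+T^2)^\beta}.
$$
Let $n\to\infty$, then $T\to\infty$. ∎

### B.3 Proof of Proposition 4

In (4), replace $J_2$ by $J_3$, and keep only the $R\in\mathcal D$ such that $\Lambda_R(r)\leqslant B(1+w(r))+1+r$ for all $r$. Since $\int_1^\infty w(r)r^{-4}dr<\infty$, Lemma 14(b) applies with $\sigma=3$, and Step 1 above gives (8) for $J_3$. Compactness now follows directly from Lemma 11, and every limit $R$ satisfies $\Lambda_R(r)=o(r^2)$. Step 3, with $Z_3$ in place of $Z_2$, shows that $F_{R,j}$ and $F_{R^\star,j}$ have the same zeros. Both are subquadratic, so Lemma 13(a) gives $R=R^\star$. ∎

## C Proof of Lemma 9

We first build a pair of variables at one scale, and then add independent pairs over many scales. In this appendix, $c$ and $C$ denote positive numerical constants.

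### C.1 One scale

Let $T(x)=\sum_{|j|\leqslant K}c_je^{ijx}$ be a real even trigonometric polynomial that is a probability density on $[-\pi,\pi]$. Termwise integration gives
$$
\begin{aligned}
\int_{-\pi}^\pi e^{ux}T(x)\,dx&=2\sinh(\pi u)\Big(\frac{c_0}u+\sum_{j=1}^K\frac{2(-1)^jc_j\,u}{u^2+j^2}\Big)\\
&=P_T(u)\,\frac{\sinh(\pi u)}{\pi u\prod_{j=1}^K(1+u^2/j^2)},
\end{aligned} \tag{10}
$$
where $P_T$ is a real even polynomial with $P_T(0)=1$.

For an integer $K\geqslant1$, let $U_K$ have density proportional to $\cos^{2K}(x/2)$ on $[-\pi,\pi]$. This trigonometric polynomial has degree $K$ and vanishes to order $2K$ at $\pm\pi$. The integral in (10) is then $O(e^{\pi u}u^{-2K-1})$ as $u\to+\infty$, which forces $P_T=1$. By the product formula for $\sinh$,
$$
\mathbb E[e^{uU_K}]=\prod_{j>K}\Big(1+\frac{u^2}{j^2}\Big),\qquad\operatorname{Var}(U_K)=2\sum_{j>K}\frac1{j^2}\geqslant\frac1K. \tag{11}
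$$

**Lemma 15.** *There is a numerical constant $C_1\geqslant1$ such that the following holds. For each $K=8^{k+1}$ with $k\geqslant0$ an integer, there are a symmetric variable $V_K$ with values in $[-\pi,\pi]$ and a real even polynomial $P_K$ such that $\mathbb E[e^{uV_K}]=P_K(u)\,\mathbb E[e^{uU_K}]$ on $\mathbb C$, $Z_2(P_K)\leqslant C_1/K$, and*
$$
\log\mathbb E[e^{rV_K}]\leqslant C_1\big(K^{-4/3}r^2+K^{-2}r^3\big),\qquad r\geqslant0. \tag{12}
$$

*Proof.* Consider the normalized Fejér kernel
$$
f_m(x)=\Big(\frac{\sin(mx/2)}{m\sin(x/2)}\Big)^2=\frac1{m^2}\sum_{a,b=1}^m\cos((a-b)x).
$$
It has degree less than $m$ and takes values in $[0,1]$. On $[-\pi,\pi]$ it satisfies $1-m^2x^2/2\leqslant f_m(x)\leqslant\pi^2/(mx)^2$. Put
$$
S(x)=\prod_{l=0}^kf_{4^{l+1}}(x)^{8^{k-l}},\qquad h=4^{-k}=4K^{-2/3}.
$$
The degree of $S$ is at most $\sum_{l=0}^k4^{l+1}8^{k-l}<K$. Let $V_K$ have density proportional to $S$ on $[-\pi,\pi]$. Then (10) and (11) provide the polynomial $P_K$.

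*Laplace transform.* First,
$$
S(x)\geqslant1-\frac{x^2}2\sum_{l=0}^k8^{k-l}16^{l+1}\geqslant1-\frac{16x^2}{h^2}.
$$
So $S\geqslant3/4$ on $[-h/8,h/8]$, and $\int_{-\pi}^\pi S\geqslant3h/16$.

Next, let $\pi h/2\leqslant|x|\leqslant\pi$, and choose $l\in\{0,\dots,k\}$ with $(\pi/2)4^{-l}\leqslant|x|\leqslant2\pi4^{-l}$. Then $f_{4^{l+1}}(x)\leqslant1/4$, so
$$
S(x)\leqslant\exp(-8^{k-l})\leqslant\exp\big(-(|x|/(2\pi h))^{3/2}\big).
$$
For $|x|\leqslant\pi h/2$ we use $S\leqslant1$. Altogether, the density of the symmetric variable $W=V_K/h$ is at most $C\exp(-(|y|/2\pi)^{3/2})$.

For $0\leqslant\mu\leqslant1$, this gives $\mathbb E[e^{\mu W}]-1\leqslant\mu^2\,\mathbb E[\cosh W]\leqslant C\mu^2$. For $\mu\geqslant1$, Young's inequality $\mu y\leqslant\frac12(|y|/2\pi)^{3/2}+C\mu^3$ gives $\log\mathbb E[e^{\mu W}]\leqslant C\mu^3$. Taking $\mu=rh$ proves (12) with a numerical constant.

*Zeros.* The function $F(u)=\mathbb E[e^{uV_K}]$ has nonnegative Taylor coefficients, so $|F(u)-1|\leqslant F(|u|)-1$. By (12), $F$ has no zero with $|u|\leqslant cK^{2/3}$. For $r\geqslant cK^{2/3}$, the first term in (12) is at most a constant times the second. Using also $|V_K|\leqslant\pi$, we get $N_F(r)\leqslant\min\{CK^{-2}r^3,\pi r\}$ for all $r$. The zeros of $P_K$ are zeros of $F$, so (7) yields
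$$
Z_2(P_K)\leqslant4\int_0^K\frac C{K^2}\,dr+4\int_K^\infty\frac\pi{r^2}\,dr=\frac{4(C+\pi)}K.\qquad∎
$$

### C.2 Summing over scales

*Choice of the scales.* For $j\geqslant0$, let $\theta_j=w(2^j)/4^j$. The sequence $(\theta_j)$ is nonincreasing, and $\int_{2^j}^{2^{j+1}}w(r)r^{-3}dr\leqslant\theta_j\log2$. Hence $\sum_j\theta_j=\infty$.

Call $j\geqslant1$ *good* if $\theta_j\geqslant\frac34\theta_{j-1}$. At the $m$-th index $j\geqslant1$ that is not good, $\theta_j\leqslant(3/4)^m\theta_0$. So the sum of $\theta_j$ over the good indices diverges. The sequence $2^j\theta_j=w(2^j)/2^j$ is nondecreasing, and it grows by a factor at least $3/2$ at each good index. Therefore
$$
\sum_{j\text{ good},\ 2^j\leqslant r}\frac{w(2^j)}{2^j}\leqslant3\,\frac{w(r)}r,\qquad r>0. \tag{13}
$$

Let $\kappa\in(0,1]$ satisfy $\kappa\theta_0\leqslant s$. For each good $j$ large enough that $\kappa w(2^j)\geqslant8$, let $K_j$ be the largest power of $8$ not exceeding $\kappa w(2^j)$. Then $\kappa\theta_j/8\leqslant K_j4^{-j}\leqslant\kappa\theta_j\leqslant s$. The series $\sum_j K_j4^{-j}$ diverges and its terms are at most $s$. So there is a finite set $I$ of such indices with
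$$
s\leqslant\sum_{j\in I}K_j4^{-j}\leqslant2s. \tag{14}
$$
Put $b_j=K_j2^{-j}$ and, with independent summands,
$$
U=\sum_{j\in I}b_jU_{K_j},\qquad V=\sum_{j\in I}b_jV_{K_j},\qquad p(u)=\prod_{j\in I}P_{K_j}(b_ju).
$$
Property (a) holds by Lemma 15.

*Bounds on $U$ and $p$.* Since $b_j^2/K_j=K_j4^{-j}$, we deduce from (11), (14) and Lemma 15 that $\operatorname{Var}(U)\geqslant s$ and $Z_2(p)\leqslant2C_1s$. Write $p(u)=\prod_l(1-u^2/u_l^2)$, with one factor for each pair of zeros $\pm u_l$. Then
$$
|p_m|\leqslant\frac1{m!}\Big(\sum_l|u_l|^{-2}\Big)^m\leqslant\frac{(C_1s)^m}{m!},
$$
which is (d).

*Bounds on $V$.* Fix $r>0$. An index $j\in I$ with $2^j\leqslant r$ contributes at most $\pi b_jr\leqslant\pi\kappa r\,w(2^j)/2^j$ to $\log\mathbb E[e^{rV}]$. By (13), these indices contribute at most $3\pi\kappa w(r)$ in total.

If $2^j>r$, put $x_j=r/2^j<1$. Then $K_j\leqslant\kappa w(2^j)\leqslant\kappa w(r)x_j^{-2}$. By (12), the contribution of $j$ is at most
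$$
C_1\big(K_j^{2/3}x_j^2+K_jx_j^3\big)\leqslant C_1\big((\kappa w(r))^{2/3}x_j^{2/3}+\kappa w(r)\,x_j\big).
$$
Over these indices, $\sum x_j^{2/3}\leqslant3$ and $\sum x_j\leqslant2$. Hence
$$
\log\mathbb E[e^{rV}]\leqslant(3\pi+5C_1)\,\kappa^{2/3}\,(1+w(r)).
$$
Finally, $\operatorname{Var}(V)\leqslant2(\mathbb E[e^V]-1)$ by symmetry. Choosing $\kappa$ small enough gives (b) and (c). ∎

## D Proofs of Proposition 8 and Theorem 5

### D.1 Preliminaries

Adding the variable $U$ to one coordinate of a signal destroys H2. The next lemma will restore H2 while keeping the same polynomial factor. We write $\partial=d/dx$.

**Lemma 16.** *Let $p(u)=\sum_mp_mu^{2m}$ be a real polynomial, positive on $\mathbb R$, with $p(0)=1$. There are bounded symmetric real variables $G_1,G_2,H_1,H_2$ such that $\Phi_{H_k}(z)=p(iz)\Phi_{G_k}(z)$ for $k=1,2$, and such that $\Phi_{G_1}$ and $\Phi_{G_2}$ have no common complex zero.*

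*Proof.* Let $2K>\deg p$ and $a\in\{1/K,\sqrt2/K\}$. The density $g$ of $U_K/a$ is proportional to $\cos^{2K}(ax/2)$ on $|x|<\pi/a$, and it is $C^{2K-1}$ on $\mathbb R$. On this interval, $y=g'/g=-Ka\tan(ax/2)$ satisfies $y'=-Ka^2/2-y^2/(2K)$. Hence $g^{(m)}=A_m(y)\,g$, where
$$
A_0=1,\qquad A_{m+1}(y)=yA_m(y)-\Big(\frac{Ka^2}2+\frac{y^2}{2K}\Big)A_m'(y).
$$
By induction, $\deg A_m\leqslant m$, and the coefficients of $A_m$ tend to those of $y^m$ as $K\to\infty$. So $\sum_mp_mA_{2m}$ has degree at most $\deg p$, and its coefficients tend to those of $p$. Since $p(y)\geqslant c(1+|y|)^{\deg p}$ on $\mathbb R$ for some $c>0$, this polynomial is positive on $\mathbb R$ for large $K$.

For such $K$ and both values of $a$, the function $p(\partial)g$ is thus nonnegative, even and compactly supported. Its Fourier transform is $p(iz)\Phi_{U_K/a}(z)$, so it is a probability density. By (11), the zeros of $\Phi_{U_K/a}$ are the points $\pm aj$ with $j>K$. The two values of $a$ give disjoint sets of zeros. ∎

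To check H2, we use that $\Phi_R(z',\cdot)$ and $\Phi_R(\cdot,z'')$ are the Fourier transforms of the complex measures
$$
\mu_{z'}(A)=\mathbb E\big[e^{iz'^\top X^{(1)}}\mathbf 1_{X^{(2)}\in A}\big],\qquad\nu_{z''}(A)=\mathbb E\big[e^{iz''^\top X^{(2)}}\mathbf 1_{X^{(1)}\in A}\big]. \tag{15}
$$
Thus H2 holds if and only if none of these measures is zero.

Let $w$ and $B$ be as in Theorem 5. We need two facts about $\mathcal K_w(B)$.

**(F1)** *The finitely supported elements of $\bigcup_{0<B_0<B}\mathcal K_w(B_0)$ are dense in $\mathcal K_w(B)$.* This follows from Lemma 14(a), because multiplying a signal by $a\in(0,1)$ replaces $\Lambda_R$ by a function at most $a\Lambda_R$.

**(F2)** *Let $R\in\mathcal K_w(B_0)$ with $0<B_0<B$, and let $\Gamma$ be centered with compact support. Then $(1-\omega)R+\omega\Gamma\in\mathcal K_w(B)$ for all small $\omega>0$.* Indeed, the divergence of the integral forces $w(r)/r\to\infty$. Hence $e^{\Lambda_\Gamma}\leqslant C_\Gamma e^{B_0(1+w)}$ for some constant $C_\Gamma$, and it suffices that $1+\omega C_\Gamma\leqslant e^{B-B_0}$.

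We also need a bound on the derivatives of $q_0$. Let $\xi$ be standard Gaussian, and let $\mathrm{He}_k$ be the Hermite polynomials, so that $\mathbb E[\mathrm{He}_k(\xi)^2]=k!$. Then $q_0^{(k)}(x)=\frac{(-1)^k}2\mathbb E[e^{-|x-\xi|}\mathrm{He}_k(\xi)]$. The triangle and Cauchy–Schwarz inequalities give
$$
q_0(x)\geqslant\tfrac12e^{-|x|}\,\mathbb E[e^{-|\xi|}],\qquad|q_0^{(k)}(x)|\leqslant\tfrac12e^{-|x|}\big(k!\,\mathbb E[e^{2|\xi|}]\big)^{1/2}.
$$
As $(2m)!\leqslant4^m(m!)^2$, there is a numerical constant $C_2$ such that
$$
|q_0^{(2m)}|\leqslant C_2\,2^m\,m!\,q_0,\qquad m\geqslant1. \tag{16}
$$

### D.2 Proof of Proposition 8

*Constants.* Fix $s>0$ so small that
$$
C_1^2s\leqslant\frac18,\qquad C_2\sum_{m\geqslant1}(2C_1s)^m\leqslant\eta. \tag{17}
$$
By Lemma 11, we can fix $t_0\in(0,1]$ such that $t_0^2\operatorname{Var}_R(X_1)\leqslant1$ on $\mathcal K_w(B)$. Define $\delta$ by
$$
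2\delta=\min\Big\{\frac s2,\ \frac12\Big(1-\frac1{1+st_0^2/8}\Big)\Big\}.
$$

Let $R_0\in\mathcal K_w(B_0)$ be finitely supported, with $0<B_0<B$. By (F1), it suffices to construct $R$ arbitrarily close to $R_0$. Take $0<\alpha\leqslant\min\{s,B-B_0\}/2$, and let $U,V,p$ be given by Lemma 9. On $\mathbb R$, the polynomial $p$ is a ratio of two Laplace transforms. So it is positive and $p(0)=1$. Let $G_k,H_k$ be given by Lemma 16.

*The two signals.* Let $\mathbf X_0\sim R_0$ be independent of $U$ and $V$. Write $\mathcal L(\cdot)$ for the law of a random vector and $\mathbf 1$ for a vector of ones. For $L>0$ and $\omega\in(0,1)$, define
$$
\begin{aligned}
R&=(1-\omega)\,\mathcal L(\mathbf X_0+Ve_1)+\frac\omega4\sum_{k=1}^2\sum_\pm\mathcal L(\pm kL\mathbf 1+H_ke_1),\\
\widetilde R&=(1-\omega)\,\mathcal L(\mathbf X_0+Ue_1)+\frac\omega4\sum_{k=1}^2\sum_\pm\mathcal L(\pm kL\mathbf 1+G_ke_1).
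\end{aligned}
$$
Both are centered and compactly supported. Comparing them component by component gives
$$
\Phi_R(z)=p(iz_1)\,\Phi_{\widetilde R}(z),\qquad z\in\mathbb C^d. \tag{18}
$$

Choose $L$ so large that the supports of the five components of $\widetilde R$ have disjoint projections on $\mathbb R^{d_1}$, and also on $\mathbb R^{d_2}$. The measures (15) associated with $\widetilde R$ then satisfy
$$
\mu_{z'}(\{kL\mathbf 1\})=\frac\omega4\,e^{ikLz'^\top\mathbf 1}\,\Phi_{G_k}(z_1'),
$$
which is nonzero for at least one $k\in\{1,2\}$. Moreover, $\nu_{z''}$ gives mass $(\omega/4)e^{iLz''^\top\mathbf 1}\neq0$ to the support of the first block of $L\mathbf 1+G_1e_1$. Hence $\widetilde R$ satisfies H2.

By Lemma 9(b), $\mathcal L(\mathbf X_0+Ve_1)\in\mathcal K_w(B_0+\alpha)$. By (F2), $R\in\mathcal K_w(B)$ for small $\omega$. Also $d_{\rm BL}(R,R_0)\leqslant\sqrt\alpha+2\omega$, which can be made arbitrarily small by choosing first $\alpha$ and then $\omega$.

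*The noise.* Let $q=p(\partial)q_0=q_0+\sum_{m\geqslant1}p_mq_0^{(2m)}$. By Lemma 9(d), (16) and (17), $|q-q_0|\leqslant\eta q_0$. The function $q$ is even and has integral $1$. It therefore defines an element $\widetilde Q$ of $\mathcal Q_\eta$, and $\Phi_{\widetilde Q}(t)=p(it_1)\Phi_{Q_0}(t)$ on $\mathbb R^d$. With (18), this proves $R*Q_0=\widetilde R*\widetilde Q$.

*Separation.* Comparing the coefficients of $z_1^2$ in (18), and of $u^2$ in Lemma 9(a), gives
$$
\operatorname{Var}_{\widetilde R}(X_1)-\operatorname{Var}_R(X_1)=-2p_1=\operatorname{Var}(U)-\operatorname{Var}(V)\geqslant\frac s2\geqslant2\delta.
$$
By Lemma 9(d), (17) and the inequality $e^x-1-x\leqslant x^2$ on $[0,1]$,
$$
p(it_0)\geqslant1+\frac{st_0^2}4-(C_1st_0^2)^2\geqslant1+\frac{st_0^2}8.
$$
The choice of $t_0$ ensures that $\int\cos(t_0x_1)R(dx)\geqslant1/2$. Taking real parts in (18) at $z=t_0e_1$, we obtain
$$
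d_{\rm BL}(R,\widetilde R)\geqslant\Big(1-\frac1{p(it_0)}\Big)\int\cos(t_0x_1)R(dx)\geqslant2\delta.\qquad∎
$$

### D.3 Proof of Theorem 5

We apply Lemma 7 to the compact space $\Theta=\mathcal K_w(B)$, with $P_R=R*Q_0$. The density of $Q_0$ is bounded and continuous. Weak convergence of $R$ therefore implies pointwise convergence of the density of $P_R$, and convergence in total variation by Scheffé's lemma. Take $\tau(R)=R$ or $\tau(R)=\operatorname{Var}_R(X_1)$. Both maps are continuous, the second by Lemma 11.

Let $R$ belong to the dense set of Proposition 8. A sample from $P_R$ is also a sample from $\widetilde R*\widetilde Q$. By assumption, $T_n$ thus converges in probability to $\tau(\widetilde R)$, which is at distance at least $2\delta$ from $\tau(R)$. Lemma 7 gives the stated limit on a dense $G_\delta$ subset of $\Theta$.

It remains to intersect this subset with $\mathcal S_w(B)$, which is a $G_\delta$ by Lemma 11. To see that $\mathcal S_w(B)$ is dense, take $R_0$ as in (F1) and mix it with a small proportion of the uniform distribution on $\{-L\mathbf 1,L\mathbf 1\}$. For large $L$, all the measures (15) of the mixture have a nonzero atom at $L\mathbf 1$, so H2 holds. By (F2), the mixture lies in $\mathcal K_w(B)$ when the proportion is small. The intersection of two dense $G_\delta$ sets is a dense $G_\delta$. ∎

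**Remark 17 (smooth signals).** Let $\chi$ be a distribution with a radial $C^\infty$ density supported in the unit ball. Then $\Phi_\chi(z)$ is an entire function of $z_1^2+\dots+z_d^2$. Either block can be chosen to make this sum vanish, whatever the other block is, so $\chi$ satisfies H2. Convolution with $\chi$ preserves H2, compact support and membership of $\mathcal S_w$.

Now replace $R$ and $\widetilde R$ by $R*\chi$ and $\widetilde R*\chi$ in Proposition 8. The variance gap is unchanged, and the lower bound on $d_{\rm BL}$ is multiplied by $\Phi_\chi(t_0e_1)\geqslant1/2$. The proof above, with $P_R=R*\chi*Q_0$, shows that no estimator is consistent on $\{R*\chi:R\in\mathcal S_w\}\times\mathcal Q_\eta$. All these signals have $C^\infty$ densities whose Sobolev norms are at most those of $\chi$.

## E Proof of Proposition 10

Suppose that such an estimator exists. With the topology of uniform convergence of all derivatives, $\mathcal F$ is a closed subset of a Fréchet space, so it is completely metrizable. We apply Lemma 7 with $\Theta=\mathcal F$, $P_f=f*Q$ and $\tau(f)=f\in\mathbf L^1([-1,1]^d)$. Both maps are continuous.

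By dilation, the densities $f_0\in\mathcal F$ supported in $[-a,a]^d$ for some $a<1$ are dense in $\mathcal F$. Fix one of them. Let $b_+$ be the density of a shrunken translate of $\chi$ supported in $(a,1)^d$, and put $b(x)=(b_+(x)+b_+(-x))/2$.

For any $g\in\mathcal F$ supported in $[-a,a]^d$ and any $\omega\in(0,1)$, the density $(1-\omega)g+\omega b$ satisfies H2. Indeed, its measures (15), restricted to $(a,1)^{d_2}$ and $(a,1)^{d_1}$, are $\omega/2$ times those of $b_+$, which are nonzero by Remark 17. Taking $g=f_0$ shows that H2 holds on a dense subset of $\mathcal F$. This subset is a $G_\delta$ by Lemma 11.

Let $g_N$ be the density proportional to $f_0(x)(1+\cos(Nx_1))$. As $N\to\infty$, $g_N\to f_0$ weakly, while $\|g_N-f_0\|_{\mathbf L^1}\to2/\pi$. Put
$$
\widetilde f=(1-\omega)g_N+\omega b,\qquad f=\widetilde f*\Psi_h,
$$
where $h\in(0,h_0]$ is small enough that $f\in\mathcal F$. Every derivative of the density of $\Psi_h$ is bounded and Lipschitz. So, for fixed $h$ and $\omega$, $f$ converges in $\mathcal F$ to $((1-\omega)f_0+\omega b)*\Psi_h$ as $N\to\infty$. Choosing $\omega$ and $h$ small, and then $N$ large, makes $f$ arbitrarily close to $f_0$ in $\mathcal F$, with $\|f-\widetilde f\|_{\mathbf L^1}\geqslant1/2$.

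Now $P_f=\widetilde f*(Q*\Psi_h)$ and $\widetilde f$ satisfies H2, so the estimator converges to $\widetilde f$ under $P_f$. By Lemma 7, when the noise is $Q=Q*\Psi_0$, the estimator is inconsistent on a dense $G_\delta$ subset of $\mathcal F$. This subset contains densities satisfying H2, which is a contradiction. ∎
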